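# One snapshot of an ideal fluid determines its transport noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incompressible Euler equations with Lie transport noise on the two- and three-dimensional torus. Suppose that the small scales of the initial vorticity are isotropic and follow a power law, of any order. We prove that the vorticity at a single time then determines the elapsed time, the initial vorticity and the whole history of the noise. The noise need only be smooth in space and continuous in time. In two dimensions we also recover noises with analytic vector fields when the initial vorticity is a known generic smooth function. For fractional Brownian noise, the Hurst index, the spatial covariance and the sample path are therefore almost surely functions of one snapshot. In two dimensions we obtain strongly consistent parameter estimators from finitely many of its Fourier modes. The proof iterates a scaled quadratic variation taken in space rather than in time.

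## 1. Introduction

Our objective is to find out how many observation times are needed to identify the noise in the Euler system
$$
\mathrm d\omega_t+(u_t\cdot\nabla\omega_t+c\,\omega_t-f)\,\mathrm dt+\sum_{j=1}^K\theta_j\,\xi_j\cdot\nabla\omega_t\,\mathrm d\mathbf B^j_t=0\quad\text{on }\mathbb T^2. \tag{1.1}
$$
Here $u_t$ is the mean-free velocity with vorticity $\omega_t$. The constant $c\in\mathbb R$ and the smooth mean-free forcing $f$ are given. The vector fields $\xi_j$ are smooth, divergence-free and mean-free, and $B$ is a fractional Brownian motion (fBm) with Hurst index $H$. We also treat
$$
\mathrm d\omega_t+\mathcal L_{u_t}\omega_t\,\mathrm dt+\sum_{j=1}^K\theta_j\,\mathcal L_{\xi_j}\omega_t\,\mathrm d\mathbf B^j_t=0\quad\text{on }\mathbb T^3, \tag{1.2}
$$
where $\mathcal L_v\omega=v\cdot\nabla\omega-\omega\cdot\nabla v$. We show that one observation time is enough.

Existing methods use increments in time. Lang and Pan [17] calibrate Brownian transport noise by quadratic variation. Leahy and Nilssen [18] prove that controlled rough paths inherit a scaled quadratic variation, and use this to estimate $H$ and $\theta$ in (1.1) as the time mesh tends to zero. Blessing Neamţu, Crisan and Lang [4] estimate the Hurst index of a viscous vorticity equation with one noise. Bailleul and Diehl [3] reconstruct a rough path from the flow it generates, observed over short time intervals. The signature of a path is a terminal quantity that determines it up to tree-like equivalence [5], and finitely many signature levels can be read from the terminal values of suitably chosen differential equations [12]. We know of no earlier result that recovers the noise of a fluid equation from one time.

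There is reason to expect that no such result exists. If the term $u\cdot\nabla\omega$ is removed and $f=0$, then $\omega_T$ depends on the noise only through its flow at time $T$, and very different histories give the same snapshot. It is the Euler nonlinearity that records the history.

We call a vorticity *isotropic of order $s$* if its spatial scaled quadratic variation is that of an isotropic power-law field of regularity $s$ (Definition 3.2). This is a property of a single function. Any smooth vorticity acquires it almost surely after an arbitrarily small Gaussian perturbation, and $s$ may be as large as we like. Our results are the following.

1. **If $\omega_0$ is isotropic, then $\omega_T$ determines $T$, $\omega_0$ and the noise on all of $[0,T]$** (Theorem 4.1). The order and amplitude of $\omega_0$ need not be known, nor the fields $\xi_j$. The statement is deterministic and covers every noise that generates a continuous path of smooth volume-preserving diffeomorphisms with zero mean displacement. It holds for all $T$ in dimension two, and as long as the solution stays regular in dimension three.
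2. In dimension two, for a known generic $\omega_0\in C^\infty$, the snapshot determines the noise among all noises with finitely many analytic vector fields (Theorem 5.1).
3. For fBm with $H\in(\frac13,1)$, the index $H$, the covariance $\sum_j\theta_j^2\,\xi_j\otimes\xi_j$ and the path $\sum_j\theta_j\xi_jB^j$ are almost surely functions of $\omega_T$ (Theorem 6.1).
4. In (1.1), there are strongly consistent estimators of $(H,\theta)$ that use finitely many inexact Fourier coefficients of one snapshot (Theorem 6.2).

Thus, for a fluid that is fully resolved in space, the sampling frequency puts no limit on the accuracy of calibration. We prove no rate of convergence. The reconstruction passes through analytic continuation, and we expect it to be poorly conditioned.

In dimension two the proof has three steps. Let $\phi_t$ be the Lagrangian flow, and take $c=0$ for simplicity. First, the anisotropy of $\omega_T$ at small scales determines $\phi_T$. Second, the small scales of $D\phi_T$ are controlled by those of $\omega_0$, and their covariation reveals
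$$
q_T(x,k)=\int_0^T|D\phi_t(x)k^\perp|^{-2}\,\mathrm dt .
$$
At a fixed $x$, this average does not see the order in which the deformations occurred. Third, $q_T(\cdot,k)$ is itself controlled by $\omega_0$, so the second step can be repeated indefinitely with no loss of regularity. The iterates are the Taylor coefficients of the same average along an explicit family of sheared histories. A Fourier inversion of that family gives $D\phi_t^\top D\phi_t$ for every $t$.

The first step follows an idea from spatial statistics [14, 2]. For the deterministic equation in the plane, the formula behind the second step is due to Shnirelman [22] and was refined by Said [21]. They use it to construct Lyapunov functions. Our calculus is an elementary form of paralinearization [6] and paracomposition [1], and our controlled fields are a variant of paracontrolled distributions [13]. The spatial quadratic variation is a rescaled defect measure, compare [11, 22], and Theorem 3.5 is the spatial analogue of [18, Theorem 3.6].

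The third step is the main new ingredient. It can be summed explicitly because a plane wave in an incompressible fluid does not interact with itself, a classical fact [8]. In inverse problems for wave equations, nonlinear interactions were exploited in [16], and a single rough input replaces many experiments in [15].

Section 2 sets up the equations, and Section 3 develops scaled quadratic variation in space. Section 4 proves the main theorem. Sections 5 and 6 treat smooth initial data and fractional noise.

## 2. Notation and preliminaries

### 2.1. Notation and conventions

Let $d\in\{2,3\}$ and $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Hölder exponents $r>0$ are always non-integer. A *vorticity* is a mean-free scalar function if $d=2$, and a mean-free divergence-free vector field if $d=3$.

For $k\ne0$, put $V_k=\mathbb R$ if $d=2$ and $V_k=\{\zeta\in\mathbb R^3:\zeta\cdot k=0\}$ if $d=3$. Let $\Pi_k$ be the orthogonal projection onto $V_k$. In the plane, $k^\perp=(-k_2,k_1)$.

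The velocity is $u=\nabla^\perp\Delta^{-1}\omega$ or $u=\operatorname{curl}(-\Delta)^{-1}\omega$. Hence $Du=m(D)\omega$, where
$$
m(k)=\frac{k^\perp k^\top}{|k|^2}\quad(d=2),\qquad m(k)\zeta=-\frac{(k\times\zeta)\,k^\top}{|k|^2}\quad(d=3). \tag{2.1}
$$

A volume-preserving homeomorphism $\phi$ of $\mathbb R^d$ is *centred* if $\phi-\mathrm{id}$ is periodic and mean-free. The centred maps form a group, which contains the flows of periodic, divergence-free, mean-free vector fields. Norms of $\phi$ refer to $\phi-\mathrm{id}$.

**Lemma 2.1.** *A centred $C^1$ diffeomorphism $\phi$ is determined by the matrix field $D\phi^\top D\phi$.*

*Proof.* If $\tilde\phi$ has the same field, then $\tilde\phi\circ\phi^{-1}$ has orthogonal differential. This map and its inverse are $1$-Lipschitz, so it is a Euclidean isometry. It stays at bounded distance from the identity, so it is a translation. A centred translation is the identity. ∎

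### 2.2. Noise flows and the Euler equations

**Definition 2.2.** A *noise flow* is a path $(\psi_t)_{t\in[0,T]}$ of smooth centred diffeomorphisms, continuous in $C^\infty$, with $\psi_0=\mathrm{id}$. The set $\mathcal N_T$ of noise flows carries the topology of $C([0,T];C^\infty)$.

Let $\mathbf Z$ be a weakly geometric $\alpha$-Hölder rough path with $\alpha>\frac13$. The equation $\mathrm d\psi_t=\sum_j\theta_j\xi_j(\psi_t)\,\mathrm d\mathbf Z^j_t$ generates a flow of smooth diffeomorphisms. This flow and its spatial derivatives depend continuously on the path and the vector fields [10, Chapter 11]. Approximation by smooth paths shows that it is centred, so it is a noise flow.

**Definition 2.3.** Let $\psi\in\mathcal N_T$. Let $\omega$ be a continuous path of continuous vorticities, bounded in some $C^r$ if $d=3$. Define
$$
v_t=(D\psi_t)^{-1}\,u_t\circ\psi_t,\qquad \partial_t\eta_t=v_t\circ\eta_t,\quad \eta_0=\mathrm{id},\qquad \phi_t=\psi_t\circ\eta_t,\qquad A_t=D\phi_t. \tag{2.2}
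$$
We call $\omega$ a *solution* with noise $\psi$ if
$$
\omega_t\circ\phi_t=e^{-ct}\omega_0+\int_0^te^{-c(t-\sigma)}f\circ\phi_\sigma\,\mathrm d\sigma\quad(d=2),\qquad \omega_t\circ\phi_t=A_t\,\omega_0\quad(d=3). \tag{2.3}
$$
It is a *$C^r$-solution* if $\sup_t\|\omega_t\|_{C^r}<\infty$.

For smooth driving paths, this is the method of characteristics for (1.1) and (1.2). For rough paths it is the Lagrangian form of the equations studied in [9, 20].

The field $v_t$ is log-Lipschitz, divergence-free and mean-free, so $\eta_t$ and $\phi_t$ are well defined and centred. For a $C^r$-solution, Schauder estimates show that $u_t$ and $v_t$ are bounded in $C^{r+1}$. The same then holds for $\eta_t^{\pm1}$ and $\phi_t^{\pm1}$. By interpolation, the spatial derivatives of these maps of order less than $r+1$ are continuous in $(t,x)$.

The next statement is classical when there is no noise. We check that the usual arguments [19] apply.

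**Proposition 2.4.** *If $d=2$, every continuous vorticity $\omega_0$ and every $\psi\in\mathcal N_T$ give a unique solution. The map $(\omega_0,\psi)\mapsto\omega_T$ is continuous for the uniform norm on vorticities. If $\omega_0\in C^r$, the solution is a $C^r$-solution.*

*If $d=3$ and $\omega_0\in C^r$, a $C^r$-solution exists on some interval $[0,T']$ with $T'>0$.*

*Proof.* Let $d=2$. Given a continuous path $\eta$ of centred maps, put $\phi=\psi\circ\eta$, define $\omega$ by (2.3), and let $\Gamma\eta$ be the flow of the resulting $v$. The vorticity is bounded independently of $\eta$. So $v$ is bounded and has modulus of continuity $C\mu$, where $\mu(a)=a\log(e+1/a)$ is concave and increasing. In particular, all the maps $(\Gamma\eta)^{\pm1}$ share a Hölder modulus in $(t,x)$.

The Biot–Savart kernel $\mathsf K$ satisfies $\|\mathsf K(\cdot-y)-\mathsf K(\cdot-y')\|_{L^1}\le C\mu(|y-y'|)$, and
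$$
u_t=\int\mathsf K(\cdot-\phi_t(y))\,\omega_t(\phi_t(y))\,\mathrm dy.
$$
Put $\Delta_t(\eta,\tilde\eta)=\sup_{\sigma\le t}\|\eta_\sigma-\tilde\eta_\sigma\|_{L^1}$. Jensen's inequality gives $\|v_t-\tilde v_t\|_{L^1}\le C\mu(\Delta_t(\eta,\tilde\eta))$, and hence
$$
\Delta_t(\Gamma\eta,\Gamma\tilde\eta)\le C\int_0^t\Big(\mu\big(\Delta_\sigma(\Gamma\eta,\Gamma\tilde\eta)\big)+\mu\big(\Delta_\sigma(\eta,\tilde\eta)\big)\Big)\mathrm d\sigma .
$$
Osgood's lemma gives uniqueness. Applied to $\limsup_{n,n'}\Delta_t(\Gamma^n\eta,\Gamma^{n'}\eta)$, it shows that the iterates converge, and they do so uniformly by equicontinuity. The limit is a fixed point. If the data converge, the flows and their inverses are equicontinuous and each limit point is a solution. Uniqueness then gives continuity.

If $\omega_0\in C^r$, the Hölder continuity of $\phi^{\pm1}$ bounds $\omega$ in some $C^\rho$. A bound in $C^\rho$ bounds $\phi^{\pm1}$ in $C^{\rho+1}$, and so bounds $\omega$ in $C^{\min(r,\rho+1)}$. Finitely many repetitions reach $C^r$.

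Let $d=3$, and consider the map $\omega\mapsto(A_t\omega_0)\circ\phi_t^{-1}$ on continuous paths of vorticities with $C^r$ norm at most $R$. For $T'=T'(R)$ small, $\eta_t^{\pm1}$ have $C^{r+1}$ norm at most one. The image then has norm at most $C(\psi)\|\omega_0\|_{C^r}$, which we take as $R$. By interpolation the map is continuous in the uniform norm, and its image is equicontinuous. Schauder's fixed point theorem applies. ∎

**Lemma 2.5.** *Two $C^r$-solutions with the same $\phi$ and the same $u$ have the same noise flow.*

*Proof.* Put $U_t=A_t^{-1}u_t\circ\phi_t$. By (2.2), $\partial_t\eta_t=D\eta_t\,U_t$, and likewise for $\tilde\eta$. Thus $\partial_t\eta_t^{-1}=-U_t\circ\eta_t^{-1}$, and $\partial_t(\tilde\eta_t\circ\eta_t^{-1})=0$. So $\eta=\tilde\eta$ and $\psi=\tilde\psi$. ∎

## 3. Scaled quadratic variation in space

### 3.1. Local spectra

A *filter* is a complex function $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. A set of filters is *bounded* if the supports lie in one compact subset of $\mathbb R^d\setminus\{0\}$ and each derivative is uniformly bounded.

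Let $F$ be continuous on $\mathbb T^d$ with values in a Banach space, which we complexify when needed. For $x\in\mathbb T^d$ and $h\in(0,1]$, its *local spectrum* is the discrete measure
$$
[F]=\sum_{n\in\mathbb Z^d\setminus\{0\}}\hat F(n)e^{in\cdot x}\,\delta_{hn}.
$$
Its integral against a filter is
$$
\chi(hD)F(x)=\int_{\mathbb R^d}\check\chi(y)F(x-hy)\,\mathrm dy. \tag{3.1}
$$
The variable of this measure is always called $k$. Fields written outside the brackets are evaluated at $x$.

Fix $r>0$ and put
$$
\bar r=r+\min(r^2,1).
$$
For two such measures we write $\mu\approx\nu$ if $\int\chi\,\mathrm d(\mu-\nu)=O(h^{\bar r})$. The bound must be uniform in $x$, in the time variable if there is one, and over bounded sets of filters. This relation is preserved by integration in time. It is also preserved by multiplication with matrices that are smooth in $k\neq0$ and whose $k$-derivatives are continuous in $(t,x,k)$.

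**Lemma 3.1.** *Let $F\in C^r$, let $\phi$ be a centred $C^{r+1}$ diffeomorphism, and put $A=D\phi(x)$.*

*(i) If $F\in C^{r+1}$, then $[F]\approx0$.*

*(ii) If $\Phi$ is smooth near the range of $F$, then $[\Phi(F)]\approx D\Phi(F(x))\,[F]$.*

*(iii) Uniformly as above, $\chi(hD)(F\circ\phi)(x)=\big(\chi(hA^\top D)F\big)(\phi(x))+O(h^{\bar r})$.*

*(iv) If $F$ is a vorticity, then $[(m(D)F)\circ\phi]\approx m(A^{-\top}k)\,[F\circ\phi]$.*

*Proof.* The kernel $\check\chi$ is a Schwartz function all of whose moments vanish. Suppose that a function of $y$ has polynomial growth and agrees with a polynomial up to $O(|y|^{\bar r})$ near zero. It then contributes $O(h^{\bar r})$ to (3.1). This proves (i).

For (ii), write $F(x+y)=P(y)+R(y)$, where $P$ is the Taylor polynomial and $|R(y)|\le C|y|^r$. For small $y$,
$$
\Phi(F(x+y))=\Phi(P(y))+D\Phi(F(x))R(y)+O(|y|^{r+1}+|y|^{2r}).
$$
The first term is smooth in $y$, and $\min(r+1,2r)\ge\bar r$. The bounds are uniform because the range of $F$ is compact.

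For (iii), we must compare $F(\phi(x+y))$ with $F(\phi(x)+Ay)$. Write $F(\phi(x)+z)=P(z)+R(z)$ as before, and put $z(y)=\phi(x+y)-\phi(x)$. The functions $P(z(y))$ and $P(Ay)$ are of class $C^{r+1}$, so they are negligible. Moreover,
$$
|z(y)-Ay|\le C|y|^{1+\min(r,1)}.
$$
If $r<1$, then $R$ is $r$-Hölder, and $|R(z(y))-R(Ay)|\le C|y|^{r+r^2}$. If $r>1$, then $|DR(z)|\le C|z|^{r-1}$, and the difference is at most $C|y|^{r+1}$.

For (iv), note that $m(D)F\in C^r$ and that $m$ is homogeneous of degree zero. By (iii), both sides tested against $\chi$ equal $\big(\chi(hA^\top D)m(D)F\big)(\phi(x))+O(h^{\bar r})$. ∎

### 3.2. Isotropic fields

Limits in $h$ are taken along $h=2^{-1},2^{-2},\dots$

**Definition 3.2.** Let $s>0$. A field $F:\mathbb T^d\to\mathbb R^N$ has *$s$-scaled quadratic variation with density $\Sigma_F$* if $\Sigma_F(x,k)$ is a Hermitian matrix, continuous on $\mathbb T^d\times(\mathbb R^d\setminus\{0\})$, and
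$$
\lim_{h\to0}h^{-2s}\int g(x)\,|\chi(hD)F(x)|^2\,\mathrm dx=\iint g(x)\,\chi(k)\Sigma_F(x,k)\chi(k)^*\,\mathrm dk\,\mathrm dx \tag{3.2}
$$
for all $g\in C(\mathbb T^d)$ and all row vectors $\chi$ of filters.

A vorticity $w$ is *isotropic of order $s$* if $w\in C^r$ for some $r$ with $\bar r>s$, and
$$
\Sigma_w(x,k)=\kappa(x)\,|k|^{-2s-d}\,\Pi_k
$$
for some continuous $\kappa>0$. We call such an $r$ *admissible* for $w$.

The density is unique, and there is at most one $s$ for which it exists and is not zero. Adding a $C^{r+1}$ vorticity preserves isotropy, by Lemma 3.1(i).

**Proposition 3.3.** *Let $s>0$. Let $(g_n)$ be standard complex Gaussian variables if $d=2$, or vectors in $\mathbb C^3$ if $d=3$, independent apart from $g_{-n}=\overline{g_n}$. Almost surely,*
$$
w=\sum_{n\ne0}|n|^{-s-d/2}\,\Pi_ng_n\,e^{in\cdot x}
$$
*belongs to $C^r$ for all $r<s$ and is isotropic of order $s$.*

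*Proof.* The regularity follows from Kolmogorov's criterion, applied to $w$ and its derivatives. Take $g(x)=e^{-il\cdot x}$ in (3.2). The expression on the left is
$$
(2\pi)^dh^{-2s}\sum_na_{n+l}\overline{a_n},\qquad a_n=\chi(hn)\hat w(n).
$$
Its mean vanishes if $l\ne0$. If $l=0$, its mean is a Riemann sum for the right side with $\kappa=1$.

There are $O(h^{-d})$ terms, each of size $O(h^d)$ in $L^2(\mathbb P)$ after the scaling. Each term is independent of all but boundedly many others. So the variance is $O(h^d)$, and the Borel–Cantelli lemma gives almost sure convergence.

This holds simultaneously for all $l$ and for a countable dense set of filters. It extends to all $g$ and $\chi$ by the bound $\|\chi(hD)w\|_{L^2}\le\|\chi\|_\infty\|\chi_0(hD)w\|_{L^2}$, where $\chi_0$ is a scalar filter equal to one on the support of $\chi$. ∎

### 3.3. Scaled quadratic variation of controlled fields

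Let $w$ be isotropic of order $s$, and let $r$ be admissible.

**Definition 3.4.** A Banach-space-valued field $F\in C^r$ is *controlled by $w$* with *derivative* $F'$ if
$$
[F]\approx F'(x,k)\,[w].
$$
Here $F'(x,k)$ is a real linear map, smooth in $k\neq0$, whose $k$-derivatives of every order $\ge0$ are continuous in $(x,k)$.

By Lemma 3.1(ii), a smooth function of a controlled field is controlled, with
$$
\Phi(F)'=D\Phi(F)\,F'. \tag{3.3}
$$

**Theorem 3.5.** *Let $F:\mathbb T^d\to\mathbb R^N$ be controlled by $w$, and let $\phi$ be a centred $C^{r+1}$ diffeomorphism. Then $F\circ\phi^{-1}$ has $s$-scaled quadratic variation, and*
$$
\Sigma_{F\circ\phi^{-1}}(\phi(x),\ell)=\kappa(x)\,|k|^{-2s-d}\,F'(x,k)\,\Pi_k\,F'(x,k)^\top,\qquad k=D\phi(x)^\top\ell. \tag{3.4}
$$
*In particular, $F$ and $w$ determine the restriction of $F'(x,k)$ to $V_k$, for every $x$ and $k$.*

*Proof.* Put $\chi_x(k)=\chi(D\phi(x)^{-\top}k)F'(x,k)$. Lemma 3.1(iii) gives
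$$
\big(\chi(hD)(F\circ\phi^{-1})\big)(\phi(x))=\chi_x(hD)w(x)+O(h^{\bar r}).
$$
Since $\bar r>s$ and $\det D\phi=1$, it suffices to prove (3.2) for $w$ with the $x$-dependent filter $\chi_x$.

Expand $\chi_x$ in a Fourier series in $k$ on a large cube, and multiply by a filter $\chi_0$ equal to one on all the supports. This gives
$$
\chi_x(k)=\sum_{l\in\mathbb Z^d}c_l(x)\,\chi_0(k)e^{il\cdot k/L},
$$
with continuous coefficients satisfying $\sum_l\|c_l\|_\infty<\infty$. For a finite partial sum, the claim follows from (3.2) by polarization. Applying $\chi_0(k)e^{il\cdot k/L}$ to $w$ at scale $h$ produces a translate of $\chi_0(hD)w$, whose $L^2$ norm is $O(h^s)$. The tail of the series is therefore small uniformly in $h$ after scaling. This proves (3.4).

For the last assertion, apply (3.4) with $\phi=\mathrm{id}$ to the zero field, which is controlled by the difference of any two derivatives of $F$. ∎

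We will use this uniqueness repeatedly, in the following form.

**Corollary 3.6.** *Fix $p\ne0$ and $\zeta\in V_p$. For $i=1,2$, let $\mathcal U_i$ be an open subset of a Banach space, with a smooth vector field $X_i$ and a smooth function $\Phi_i:\mathcal U_i\to\mathbb R^N$. Let $F_i:\mathbb T^d\to\mathcal U_i$ be controlled by $w$, with*
$$
F_i'(x,p)\zeta=X_i(F_i(x)).
$$
*Suppose that the integral curve $F_i^\varepsilon(x)$ of $X_i$ starting at $F_i(x)$ exists for all $\varepsilon\in\mathbb R$, and that $\Phi_i(F_i^\varepsilon(x))$ is real analytic in $\varepsilon$. If $\Phi_1(F_1)=\Phi_2(F_2)$ on $\mathbb T^d$, then $\Phi_1(F_1^\varepsilon)=\Phi_2(F_2^\varepsilon)$ on $\mathbb T^d$ for every $\varepsilon\in\mathbb R$.*

*Proof.* Regard $X_i$ as a derivation, and put $G_{i,n}=(X_i^n\Phi_i)(F_i)$. By (3.3), this field is controlled and
$$
G_{i,n}'(x,p)\zeta=G_{i,n+1}(x).
$$
By Theorem 3.5, $G_{1,n}=G_{2,n}$ implies $G_{1,n+1}=G_{2,n+1}$. So the two analytic functions of $\varepsilon$ have the same Taylor series at zero. ∎

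## 4. Reconstructing the history from one snapshot

**Theorem 4.1.** *Let $d\in\{2,3\}$. Let $\omega$ and $\tilde\omega$ be solutions on $[0,T]$ and $[0,\tilde T]$, where $T,\tilde T>0$, with noise flows $\psi$ and $\tilde\psi$. Assume that $\omega_0$ and $\tilde\omega_0$ are isotropic, of possibly different orders. If $d=3$, assume also that each is a $C^r$-solution for an exponent $r$ admissible for its initial value. If*
$$
\omega_T=\tilde\omega_{\tilde T},
$$
*then $T=\tilde T$, and $\omega_t=\tilde\omega_t$ and $\psi_t=\tilde\psi_t$ for all $t\in[0,T]$.*

When $d=2$, the $C^r$ bounds hold by Proposition 2.4. In the proof we call a quantity *determined* if it has the same value for both solutions. Once their orders are known to agree, we use the smaller of the two admissible exponents for both.

### 4.1. Two lemmas

The first lemma shows that the noise does not appear explicitly in the small scales of $A_t$.

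**Lemma 4.2.** *Every $C^r$-solution satisfies*
$$
A_t^{-1}[A_t]\approx\int_0^tA_\sigma^{-1}\Big(m(A_\sigma^{-\top}k)\,[\omega_\sigma\circ\phi_\sigma]\Big)A_\sigma\,\mathrm d\sigma. \tag{4.1}
$$

*Proof.* Put $E_t=D\eta_t$ and $P_t=D\psi_t\circ\eta_t$, so that $A=PE$. Differentiating (2.2) gives $\partial_tE=GE$, where
$$
G=Dv\circ\eta=P^{-1}(Du\circ\phi)P+R.
$$
Here $R$ is a product of $u\circ\phi$ with derivatives of $(D\psi)^{-1}$ evaluated at $\eta$. The fields $P^{\pm1}$ and $R$ are bounded in $C^{r+1}$. Lemma 3.1(i) and (ii) give
$$
[A]\approx P[E],\qquad [G]\approx P^{-1}[Du\circ\phi]P,\qquad \partial_t[E]\approx G[E]+[G]E.
$$
Therefore
$$
\partial_t(E^{-1}[E])\approx E^{-1}[G]E\approx A^{-1}[Du\circ\phi]A.
$$
Integrate from $[E_0]=0$ and apply Lemma 3.1(iv). ∎

**Lemma 4.3.** *Let $L>0$, and let $z=a+ib:[0,L]\to\mathbb C$ be continuous with $b>0$. The function*
$$
M(\beta,\lambda)=\int_0^L\frac{\mathrm d\tau}{|\lambda+\beta\tau-z(\tau)|^2},\qquad(\beta,\lambda)\in\mathbb R^2,
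$$
*determines $L$ and $z$.*

*Proof.* For $\gamma>0$, the Fourier transform of the Poisson kernel gives
$$
\frac1\pi\int_{\mathbb R}e^{-i\gamma\lambda}M(\beta,\lambda)\,\mathrm d\lambda=\int_0^Le^{i\gamma\beta\tau}\,\frac{e^{-\gamma(b(\tau)+ia(\tau))}}{b(\tau)}\,\mathrm d\tau.
$$
As $\beta$ varies, this is the Fourier transform of $\mathbf 1_{[0,L]}\,b^{-1}e^{-\gamma(b+ia)}$. The support of this function gives $L$. Its logarithmic derivative in $\gamma$ is $-(b+ia)$. ∎

### 4.2. Proof of Theorem 4.1 in dimension two

*Step 1: the final Lagrangian map.* Put $w=\omega_T\circ\phi_T$. By (2.3), the fields $\omega_t\circ\phi_t-e^{c(T-t)}w$ are bounded in $C^{r+1}$. Taking $t=0$ shows that $w$ is isotropic of the same order $s$ as $\omega_0$. Also,
$$
[\omega_t\circ\phi_t]\approx e^{c(T-t)}[w]. \tag{4.2}
$$
Theorem 3.5, with $F=w$, gives
$$
\Sigma_{\omega_T}(\phi_T(x),\ell)=\kappa(x)\,|A_T(x)^\top\ell|^{-2s-2}.
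$$
Thus $s$ is determined. At each point, $(A_TA_T^\top)\circ\phi_T^{-1}$ is determined up to a positive factor, and the condition $\det A_T=1$ fixes the factor. The inverse of this matrix is $D(\phi_T^{-1})^\top D(\phi_T^{-1})$. By Lemma 2.1, $\phi_T$ is determined, and hence so are $A_T$ and $w$.

*Step 2: the first time average.* If $\det A=1$, then $(A^{-\top}k)^\perp=Ak^\perp$. Hence
$$
A^{-1}m(A^{-\top}k)A=\frac{k^\perp k^\top}{|Ak^\perp|^2}.
$$
By (4.1) and (4.2), $A_t$ is controlled by $w$, uniformly in $t$, with
$$
A_t'(x,k)=q_t(x,k)\,A_t(x)\,k^\perp k^\top,\qquad q_t(x,k)=\int_0^t\frac{e^{c(T-\sigma)}\,\mathrm d\sigma}{|A_\sigma(x)k^\perp|^2}. \tag{4.3}
$$
By Theorem 3.5, $q_T$ is determined.

*Step 3: iteration.* Let $\mathcal U=C([0,T];GL_2(\mathbb R))$. By the uniformity in $t$, the history $F(x)=(A_t(x))_{t\le T}$ is a $\mathcal U$-valued field controlled by $w$. For $A\in\mathcal U$ and fixed $\lambda\in\mathbb R$, define
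$$
\tau_t=\int_0^t\frac{e^{c(T-\sigma)}\,\mathrm d\sigma}{|A_\sigma e_1|^2},\qquad X(A)_t=-\tau_t\,A_te_1e_2^\top,\qquad \Phi(A)=\int_0^T\frac{e^{c(T-t)}\,\mathrm dt}{|A_t(\lambda e_1+e_2)|^2}.
$$
Both $X$ and $\Phi$ are smooth on $\mathcal U$. Formula (4.3) says that $F'(x,e_2)=X(F(x))$. The field $\Phi(F(x))=q_T(x,(1,-\lambda))$ is determined.

The integral curves of $X$ are
$$
A_t^\varepsilon=A_t\,(I-\varepsilon\tau_te_1e_2^\top).
$$
Indeed, $A_t^\varepsilon e_1=A_te_1$, so $\tau$ and $X$ are constant along this line.

Since $\det A_t(x)=1$, there is a unique $z_t$ in the upper half-plane such that
$$
|A_t(\lambda e_1+e_2)|^2=|A_te_1|^2\,|\lambda-z_t|^2\quad\text{for all }\lambda\in\mathbb R,\qquad \operatorname{Im}z_t=|A_te_1|^{-2}. \tag{4.4}
$$
Consequently,
$$
\Phi(F^\varepsilon(x))=\int_0^T\frac{\mathrm d\tau_t}{|\lambda-\varepsilon\tau_t-z_t|^2}. \tag{4.5}
$$
This is real analytic in $\varepsilon\in\mathbb R$, because $\operatorname{Im}z_t$ is bounded below. By Corollary 3.6, it is determined for all $x$, $\lambda$ and $\varepsilon$.

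*Step 4: inversion.* Fix $x$. The function $t\mapsto\tau_t$ is strictly increasing. By Lemma 4.3, $\tau_T$ is determined, and so is $z$ as a function of $\tau$. By (4.4), the same holds for $A^\top A$. Moreover,
$$
\int_0^{T-t}e^{c\sigma}\,\mathrm d\sigma=\int_{\tau_t}^{\tau_T}\frac{\mathrm d\tau}{\operatorname{Im}z}.
$$
The left side is strictly increasing in $T-t$. So $T-t$ is determined as a function of $\tau$, and $\tau=0$ gives $T$.

It follows that $A_t(x)^\top A_t(x)$ is determined for all $t$ and $x$. Lemma 2.1 gives $\phi_t$ for all $t$. Then (2.3) at time $T$ gives $\omega_0$, and at time $t$ it gives $\omega_t$ and hence $u_t$. Lemma 2.5 gives $\psi$. ∎

### 4.3. Proof of Theorem 4.1 in dimension three

Vortex stretching now feeds the small scales of $A_t$ back into the vorticity. Put $w=\omega_0$ and $\mathcal U=\mathbb R^3\times C([0,T];GL_3(\mathbb R))$. For $(\Omega,A)\in\mathcal U$, $k\ne0$ and $\zeta\in\mathbb R^3$, let $Z_t=Z_t(k,\zeta)$ solve
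$$
\partial_tZ_t=N_t(k)\big(\zeta+(k\cdot\Omega)Z_t\big),\quad Z_0=0,\qquad N_t(k)y=-\frac{k\times(A_t^\top A_ty)}{|A_t^{-\top}k|^2}. \tag{4.6}
$$
Then $Z_t\in V_k$. It is linear in $\zeta$ and smooth in $(\Omega,A,k)$. Unless we say otherwise, it is evaluated at the history $F(x)=(w(x),(A_t(x))_{t\le T})$.

We will use the identity $(Ga)\times(Gb)=G^{-\top}(a\times b)$, valid when $\det G=1$. It implies that $A_t$ multiplies areas in $V_k$ by $|A_t^{-\top}k|/|k|$.

*Step 1: the derivative of $A_t$.* Put $S_t=A_t^{-1}[A_t]$. By (2.3) and Lemma 3.1(ii), we have $[\omega_t\circ\phi_t]\approx A_t([w]+S_tw)$. Insert this into (4.1), and use (2.1) and the cross product identity with $G=A_\sigma^\top$. We obtain
$$
S_t\approx\int_0^tN_\sigma(k)\big([w]+S_\sigma w\big)\,k^\top\mathrm d\sigma.
$$
At each atom $k$ this is a linear integral equation, whose exact solution is $Z_t(k,[w])k^\top$. The difference $\Delta_t$ between $S_t$ and that solution satisfies
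$$
\Delta_t=R_t+\int_0^tL_\sigma(k)\Delta_\sigma\,\mathrm d\sigma,
$$
where $R\approx0$ and $L$ is smooth in $k$. If $J_{t,\sigma}(k)$ is the propagator of $L$, then $\Delta_t=R_t+\int_0^tJ_{t,\sigma}L_\sigma R_\sigma\,\mathrm d\sigma\approx0$. Thus $F$ is controlled by $w$, and
$$
A_t'(x,k)\zeta=A_tZ_t(k,\zeta)\,k^\top,\qquad(\omega_t\circ\phi_t)'(x,k)\zeta=A_tY_t\zeta, \tag{4.7}
$$
where $Y_t\zeta=\zeta+(k\cdot w)Z_t(k,\zeta)$.

*Step 2: the final Lagrangian map.* On $V_k$ we have $\partial_tY_t=(k\cdot w)N_t(k)Y_t$. The restriction of $N_t(k)$ to $V_k$ is a symmetric map followed by a rotation through a right angle, so it is traceless. Hence $Y_T$ preserves area on $V_k$.

By (3.4) and (4.7), the matrix $\Sigma_{\omega_T}(\phi_T(x),\ell)$ has rank two. With $k=A_T^\top\ell$, the product of its nonzero eigenvalues is
$$
\kappa^2\,|k|^{-4s-6}\,\frac{|\ell|^2}{|k|^2}=\kappa^2\,|\ell|^2\,|A_T^\top\ell|^{-4s-8}.
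$$
As in dimension two, this determines $s$, then $(A_TA_T^\top)\circ\phi_T^{-1}$, and then $\phi_T$. So $A_T$ and $w=A_T^{-1}\omega_T\circ\phi_T$ are determined. By (4.7) and Theorem 3.5, $Z_T(k,\zeta)$ is determined for all $x$, $k$ and $\zeta\in V_k$.

*Step 3: iteration.* Fix $p\neq0$ and $\zeta^*\in V_p$, and write $Z_t^*=Z_t(p,\zeta^*)$. Then $F'(x,p)\zeta^*=X(F(x))$, where
$$
X(\Omega,A)=\big(\zeta^*,\ (A_tZ_t^*p^\top)_{t\le T}\big).
$$
We claim that the integral curves of $X$ are
$$
\Omega^\varepsilon=\Omega+\varepsilon\zeta^*,\qquad A_t^\varepsilon=A_t\,(I+\varepsilon Z_t^*p^\top). \tag{4.8}
$$
Since $p\cdot Z_t^*=0$, we have
$$
A_t^\varepsilon y=A_ty\quad(y\in V_p),\qquad (A_t^\varepsilon)^{-\top}k=A_t^{-\top}\big(k-\varepsilon(Z_t^*\cdot k)\,p\big). \tag{4.9}
$$
For $y\in V_p$, the vector $(A_t^\varepsilon)^\top A_t^\varepsilon y$ differs from $A_t^\top A_ty$ by a multiple of $p$. So the restriction of $N_t(p)$ to $V_p$ does not depend on $\varepsilon$, and neither does $p\cdot\Omega^\varepsilon$. Hence $Z^*$ and $X$ are constant along (4.8), which proves the claim.

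Along (4.8), the coefficients of (4.6) are rational in $\varepsilon$. Their denominators are bounded away from zero, uniformly in $t$, for $\varepsilon$ in compact real intervals. So $Z_T(k,\zeta)$ is real analytic in $\varepsilon$. By Corollary 3.6, its value at $F^\varepsilon(x)$ is determined for all $x$, $\varepsilon$, $k$, $p$, $\zeta\in V_k$ and $\zeta^*\in V_p$.

*Step 4: inversion.* We may now fix $x$ and choose these parameters in terms of $\Omega=w(x)$. Let $p$ be a unit vector orthogonal to $\Omega$, let $e\in V_p$ be a unit vector, and put $\nu=p\times e$. For $\beta,\lambda\in\mathbb R$ take
$$
\varepsilon=1,\qquad\zeta^*=\beta e-\Omega,\qquad k=\nu+\lambda p,\qquad\zeta=e.
$$
Then $p\cdot\Omega=0$ and $k\cdot\Omega^1=0$, so both instances of (4.6) reduce to integrals. Put
$$
\varrho_t=|A_t^{-\top}p|^2,\qquad\tau_t=\int_0^t\frac{|A_\sigma e|^2}{\varrho_\sigma}\,\mathrm d\sigma,\qquad a_t=\int_0^t\frac{A_\sigma e\cdot A_\sigma\Omega}{\varrho_\sigma}\,\mathrm d\sigma.
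$$
Since $\nu\times p=e$, we get $Z_t^*\cdot k=Z_t^*\cdot\nu=a_t-\beta\tau_t$. Since $p\times k=-e$, formulas (4.6) and (4.9) show that the value of $p\cdot Z_T(k,e)$ at $F^1(x)$ is
$$
\int_0^T\frac{|A_te|^2\,\mathrm dt}{\big|A_t^{-\top}\big(\nu+(\lambda+\beta\tau_t-a_t)p\big)\big|^2}=\int_0^T\frac{\mathrm d\tau_t}{|\lambda+\beta\tau_t-z_t|^2}.
$$
Here $z_t$ is obtained by completing the square. It does not depend on $\beta$ or $\lambda$, and
$$
b_t:=\operatorname{Im}z_t=\frac{|A_t^{-\top}\nu\times A_t^{-\top}p|}{\varrho_t}=\frac{|A_te|}{\varrho_t}.
$$
By Lemma 4.3, $\tau_T$ is determined, and so is $b$ as a function of $\tau$. Now change to the clock
$$
\vartheta_t=\int_0^{\tau_t}\frac{\mathrm d\tau}{b^2}=\int_0^t\varrho_\sigma\,\mathrm d\sigma.
$$
The first expression shows that $\vartheta_T$ is determined, as is $b$ as a function of $\vartheta$. The second shows that this clock does not depend on $e$.

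Varying $e$, we find that the quadratic form $e\mapsto|A_te|^2/\varrho_t^2$ on $V_p$ is determined as a function of $\vartheta$. Its determinant is $\varrho_t^{-3}$. So $\varrho$ is determined as a function of $\vartheta$, and $\mathrm dt=\mathrm d\vartheta/\varrho$ recovers the time. Thus $T$ is determined, together with $|A_te|$ for all $t$ and all $e\in V_p$.

Every vector lies in $V_p$ for some unit $p$ orthogonal to $\Omega$. Hence $A_t(x)^\top A_t(x)$ is determined for all $t$ and $x$. Lemma 2.1, (2.3) and Lemma 2.5 finish the proof. ∎

## 5. Smooth initial vorticity

In Theorem 4.1 the noise is smoother than the velocity. Some separation of this kind is necessary.

**Remark.** Let $\omega_0$ be smooth and $f=0$, and let $\phi$ be any smooth path of centred diffeomorphisms starting at the identity. Define $\omega$ by (2.3). Let $\eta_t^{-1}$ be the flow of $-A_t^{-1}u_t\circ\phi_t$, and put $\psi=\phi\circ\eta^{-1}$. Then $\omega$ is a solution with noise flow $\psi$, and $\omega_T$ depends only on $\phi_T$. So for smooth data the map $\psi\mapsto\omega_T$ is not injective on all of $\mathcal N_T$.

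A mild restriction on the noise restores injectivity for generic smooth data.

**Theorem 5.1.** *Let $d=2$, and let $\mathcal K\subset\mathcal N_T$ be a countable union of compact sets. For $\omega_0$ in a dense $G_\delta$ subset of the smooth vorticities, the map $\psi\mapsto\omega_T$ is injective on $\mathcal K$.*

*One may take for $\mathcal K$ the set of all noise flows generated by finitely many real analytic, divergence-free, mean-free vector fields and a weakly geometric rough path of Hölder exponent greater than $\frac13$.*

*Proof.* The set $\{(\psi,\tilde\psi)\in\mathcal K^2:\psi\ne\tilde\psi\}$ is a countable union of compact sets $\mathcal P_i$. Let $O_i$ be the set of continuous $\omega_0$ for which every pair in $\mathcal P_i$ gives two different snapshots. By Proposition 2.4 and compactness, $O_i$ is open in the uniform norm. By Theorem 4.1, it contains every isotropic vorticity.

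Let $\omega_0$ be smooth and let $N\in\mathbb N$. Take $w$ from Proposition 3.3 with $s>N$. For every $\delta>0$, the field $\omega_0+\delta w$ is isotropic, so it lies in $O_i$. Its sufficiently fine mollifications also lie in $O_i$. These approximate $\omega_0$ in $C^N$ as $\delta\to0$. Hence $O_i\cap C^\infty$ is open and dense in the smooth vorticities, and Baire's theorem applies.

For the last assertion, fix the number of vector fields, a complex strip, and a bound for the fields on that strip. Fix also an exponent $\alpha>\frac13$ and a bound for the $\alpha$-Hölder norm of the rough path. These data form a compact set for the $C^\infty$ topology and the $\alpha'$-Hölder topology, where $\frac13<\alpha'<\alpha$. Its image in $\mathcal N_T$ is compact, and countably many such images cover $\mathcal K$. ∎

This includes the forcing, damping and trigonometric vector fields used in [18, Section 6.4].

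## 6. Estimating the parameters of fractional noise

Let $B$ be a $K$-dimensional fBm with $H\in(\frac13,1)$, and let $\mathbf B=(B,\mathbb B)$ be its canonical lift. Let $\pi_n$ be the $n$-th dyadic partition of $[0,T]$. We write $\delta B_{ab}=B_b-B_a$ and $\psi_{ab}=\psi_b\circ\psi_a^{-1}$.

We use two known facts, both valid almost surely. First, $\mathbf B$ is $\alpha$-Hölder for all $\alpha<H$, and $\mathbb B$ is the limit of the iterated integrals $\mathbb B^n$ of the piecewise linear interpolations on $\pi_n$ [7]. Second, by [18, Section 4],
$$
\sum_{[a,b]\in\pi_n}(b-a)^{1-2H}\,\delta B^j_{ab}\,\delta B^l_{ab}\longrightarrow T\,\mathbf 1_{j=l}, \tag{6.1}
$$
with an error that is exponentially small in $n$.

### 6.1. Exact identification

**Theorem 6.1.** *Consider (1.1) or (1.2), with the fields $\theta_j\xi_j$ not all zero. Put*
$$
W_t(x)=\sum_j\theta_j\xi_j(x)B^j_t,\qquad Q(x,y)=\sum_j\theta_j^2\,\xi_j(x)\otimes\xi_j(y).
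$$
*There is a map $\mathcal R$, depending only on $d$, $c$ and $f$, with the following property. For each $T>0$, almost surely, every solution on $[0,T]$ that satisfies the hypotheses of Theorem 4.1 obeys*
$$
\mathcal R(\omega_T)=\big(T,\ \omega_0,\ H,\ Q,\ (W_t)_{t\le T}\big).
$$

*Proof.* Theorem 4.1 gives $T$, $\omega_0$ and $\psi$. Put $\sigma_j=\theta_j\xi_j$, and fix $\alpha\in(\frac13,H)$. The defining expansion of the rough differential equation is
$$
\psi_{ab}=\mathrm{id}+\sum_j\sigma_j\,\delta B^j_{ab}+\sum_{j,l}(\sigma_l\cdot\nabla\sigma_j)\,\mathbb B^{lj}_{ab}+O(|b-a|^{3\alpha}).
$$
Inverting it to second order and subtracting gives
$$
\tfrac12\big(\psi_{ab}-\psi_{ab}^{-1}\big)=\delta W_{ab}+\sum_{j,l}(\sigma_l\cdot\nabla\sigma_j)\big(\mathbb B^{lj}_{ab}-\tfrac12\delta B^l_{ab}\delta B^j_{ab}\big)+O(|b-a|^{3\alpha}).
$$
Sum over the intervals of $\pi_n$ in $[0,t]$, where $t$ is a dyadic point. By Chen's relation, the last brackets sum to $\mathbb B_{0t}-\mathbb B^n_{0t}$, which tends to zero. The errors also sum to $o(1)$, because $3\alpha>1$. Therefore
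$$
W_t=\lim_{n\to\infty}\frac12\sum_{[a,b]\in\pi_n,\ b\le t}\big(\psi_{ab}-\psi_{ab}^{-1}\big).
$$
Continuity gives $W_t$ for all $t\le T$. By (6.1), $1-2H$ is the only exponent $\gamma$ for which the sums $\sum_{\pi_n}(b-a)^\gamma\,\delta W_{ab}(x)\otimes\delta W_{ab}(y)$ have a finite limit that is not identically zero. That limit is $TQ(x,y)$. ∎

### 6.2. Estimators from finitely many Fourier modes

Let $d=2$. Suppose that $T$, $c$, $f$ and the fields $\xi_j$ are known, and that the $\xi_j$ are linearly independent. Let $P_N$ be the projection onto the Fourier modes $|n|\le N$. We observe a trigonometric polynomial $y_N$ with
$$
\|y_N-P_N\omega_T\|_{L^2}\le\epsilon_N,
$$
where $\epsilon_N>0$ is a known sequence tending to zero.

**Theorem 6.2.** *Assume one of the following.*

*(a) The initial vorticity is unobserved. It has a known law, under which it is almost surely isotropic.*

*(b) The initial vorticity is known. It lies in the dense $G_\delta$ set of Theorem 5.1, where $\mathcal K$ consists of the flows generated by the $\xi_j$ and all weakly geometric rough paths of Hölder exponent greater than $\frac13$.*

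*Then there are Borel functions $(H_N,\theta_N)$ of $y_N$ that converge almost surely to $(H,\theta)$, for every $(H,\theta)\in(\frac13,1)\times(0,\infty)^K$. In particular, the laws of $\omega_T$ for different parameters are mutually singular.*

*Proof.* In case (a), inner regularity gives increasing compact sets $\mathcal C_i\subset C(\mathbb T^2)$ of isotropic vorticities whose union has full measure. In case (b), put $\mathcal C_i=\{\omega_0\}$.

Let $\alpha(H)=\frac12(H+\frac13)$, so that $\frac13<\alpha(H)<H<2\alpha(H)$. Let $\mathcal Z_i$ be the set of quadruples $(H,\theta,\omega_0,\mathbf Z)$ satisfying the following conditions:

- $H\in[\frac13+\frac1i,1-\frac1i]$, $\theta\in[\frac1i,i]^K$ and $\omega_0\in\mathcal C_i$;
- $\mathbf Z$ is weakly geometric, and $|\delta Z_{ab}|+|\mathbb Z_{ab}|^{1/2}\le i\,|b-a|^{\alpha(H)}$ for all $a\le b$;
- for every $n\geq1$, the error in (6.1), with $Z$ in place of $B$, is at most $i/n$.

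These sets increase with $i$, and the true quadruple almost surely lies in one of them. Each $\mathcal Z_i$ is compact when the rough paths carry the Hölder topology of exponent $\frac13+\frac1{8i}$. By Proposition 2.4, the snapshot is a continuous function on $\mathcal Z_i$.

On $\bigcup_i\mathcal Z_i$ the snapshot determines $\psi$, by Theorem 4.1 or Theorem 5.1. It also determines $(H,\theta)$. To see this, let $\Lambda_j$ be bounded linear functionals on $L^2$ dual to the $\xi_j$. Then
$$
\Lambda_j(\psi_{ab}-\mathrm{id})=\theta_j\,\delta Z^j_{ab}+O(|b-a|^{2\alpha(H)}).
$$
Since $2\alpha(H)>H$, the triangle inequality in $\ell^2$ gives
$$
\sum_{[a,b]\in\pi_n}(b-a)^{1-2H}\,\Lambda_j(\psi_{ab}-\mathrm{id})^2\longrightarrow T\theta_j^2>0.
$$
This identifies $H$ and $\theta$.

Enumerate a countable dense subset of each $\mathcal Z_i$. Say that a point *fits* if its snapshot $\omega$ satisfies $\|P_N\omega-y_N\|_{L^2}<2\epsilon_N$. Take the smallest $i$ whose list contains a point that fits, and let $(H_N,\theta_N)$ be the parameters of the first such point. If no point fits, use a fixed default value. This rule is Borel.

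Suppose that the true quadruple lies in $\mathcal Z_{i_0}$. By density and continuity, the list for $\mathcal Z_{i_0}$ contains a point that fits for every $N$. So all the selected points lie in the compact set $\mathcal Z_{i_0}$. For each fixed $M$, their snapshots $\omega^{(N)}$ satisfy
$$
\|P_M(\omega^{(N)}-\omega_T)\|_{L^2}\le3\epsilon_N\qquad\text{for }N\ge M.
$$
Every limit point therefore has snapshot $\omega_T$, and hence has the true parameters. This proves convergence. Mutual singularity follows by taking $y_N=P_N\omega_T$. ∎
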